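# A Discrete Bouncy Particle Sampler with $\sqrt d$ Derivatives per Bounce

Claude

*Autonomous unpublished manuscript*

## Abstract

When the gradient of the log target density is unavailable, the Discrete Bouncy Particle Sampler of Sherlock and Thiery can bounce using derivatives along $n$ random directions, drawn independently of the direction of travel. We ask how large $n$ must be for the particle to cross a $d$-dimensional target in order $\sqrt d$ iterations, as it does with the exact gradient. For the two existing reflection rules we show that almost the whole gradient is required: the sharp thresholds are $n=d-O(1)$ and $n=d-O(\sqrt d)$.

We then show that the independence can be dropped. If the probed subspace contains the direction of travel, the sampler remains exact and order $\sqrt d$ derivatives suffice. No exact sampler can manage with a smaller order. The main tool is a pathwise approximation of the whole stationary chain, at non-vanishing step size, by a kinetic Langevin diffusion. It holds for smooth targets that need be neither products nor log-concave. The missing derivatives appear only through an explicit friction, proportional to $1/n-1/d$, and this leads to a rule for choosing $n$.

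## 1 Introduction

The Bouncy Particle Sampler (Peters & de With, 2012; Bouchard-Côté et al., 2018) explores a target distribution by moving along straight lines and reflecting off contours of the density. In high dimension the direction of travel is nearly orthogonal to the gradient, so each reflection changes it very little. The particle therefore keeps its momentum through many bounces. With infrequent refreshment a coordinate decorrelates after order $\sqrt d$ bounces (Deligiannidis et al., 2021), whereas with frequent refreshment the motion is diffusive and order $d$ are needed (Bierkens et al., 2022). The order $\sqrt d$ cannot be improved within a broad class of piecewise deterministic samplers (Chevallier, 2026).

For a black-box target, each of these bounces costs $d$ numerical derivatives. Sherlock & Thiery (2022, §2.4) equip their discrete-time sampler with a cheaper bounce, which uses only the projection of the gradient onto a random $n$-dimensional subspace. To ensure correctness they require the law of the subspace not to depend on the current direction. They give two reflection rules, and report from experiments that the second mixes better. This raises a question that does not appear to have been studied: how many derivatives does a bounce need if the particle is to keep its momentum?

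Theorem 2 gives the answer. Under the first rule only a bounded number of derivatives can be omitted, and under the second only $O(\sqrt d)$. The obstacle is the independence between subspace and direction. We introduce a third rule, in which the subspace is drawn to contain the direction. It is exact, and order $\sqrt d$ derivatives per bounce are necessary and sufficient for it. An elementary information bound shows that no other construction has a lower threshold. Behind these results is Theorem 1, which couples the $d$-dimensional chain with a kinetic Langevin diffusion whose speed and friction are explicit.

Several earlier works are close to ours. The gradient-free bounce of Vanetti et al. (2017, §3.4.3) draws the new direction independently of the old one, so that momentum is lost. Pozza & Zanella (2026) show that inserting a random projection of the gradient into the Metropolis-adjusted Langevin algorithm gains little unless $n$ is close to $d$. Their remedy is to move within the probed slice, for which they prove a speed-up of order $n^{1/2}$. Our rule also moves within the slice, and its new feature is that momentum passes from one slice to the next. Grazzi & Zanella (2025) obtain a linear speed-up with up to $\sqrt d$ processors by an unrelated method, which parallelizes the random walk Metropolis algorithm without changing its trajectory.

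Among scaling limits, the closest is that of Deligiannidis et al. (2021), which concerns fixed coordinates of the continuous-time sampler with exact gradients. Theorem 1 treats all coordinates together, a macroscopic step size and incomplete gradients. Michel et al. (2020) deliberately randomize the component of the direction orthogonal to the gradient, an effect that arises here from the missing derivatives. Monmarché et al. (2020) obtain Hamiltonian and Langevin dynamics from other velocity-jump processes, in fixed dimension and with exact gradients.

The target is $\pi\propto e^{-U}$ on $\mathbb R^d$, with $d\ge3$. We write $\rho$ for the uniform law on the unit sphere and $\widetilde\pi=\pi\otimes\rho$. The orthogonal projection onto a subspace $V$ is $\Pi_V$, and $\mathscr R_g(u)=u-2\langle u,g\rangle g/\|g\|^2$, with $\mathscr R_0$ the identity. Euclidean and operator norms are denoted by $\|\cdot\|$, and $L^p$ norms of random vectors by $\|\cdot\|_p$. The standard Gaussian density and distribution function are $\varphi$ and $\Phi$. Limits are taken as $d\to\infty$, with $U$ and $n$ depending on $d$.

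## 2 The sampler and its reflections

### 2.1 Algorithm description

The state is $Z_k=(x_k,u_k)$, a position and a unit direction. Fix a law $\nu$ for the step length that has a density and is supported on an interval $[\delta_-,\delta_+]\subset(0,\infty)$. At iteration $k$, draw $\delta_k\sim\nu$ and a standard exponential variable $\varepsilon_k$, and proceed as follows.

1. **Position Update.** Set $y_k=x_k+\delta_ku_k$. If $U(y_k)-U(x_k)\le\varepsilon_k$, put $Z_{k+1}=(y_k,u_k)$.
2. **Direction Reflection.** Otherwise compute a reflected direction $v_k$ at $y_k$ and set $z_k=y_k+\delta_kv_k$. If $U(z_k)-U(x_k)\le\varepsilon_k$, put $Z_{k+1}=(z_k,v_k)$.
3. **Reversal.** Otherwise put $Z_{k+1}=(x_k,-u_k)$.

Using one threshold for both tests, as in reflective slice sampling (Neal, 2003), reproduces the delayed-rejection probabilities of Sherlock & Thiery (2022). The step length is randomized to avoid a periodicity in the limiting chain of Lemma 4. We leave out direction refreshment in order to isolate the effect of the reflections, and restore it in Section 3.2.

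### 2.2 Reflection rules

Let $2\le n\le d$, and drop the index $k$. Write $g=\nabla U(y)$. For an $n$-dimensional subspace $V$, computing $\widetilde g=\Pi_Vg$ costs $n$ directional derivatives. We consider three rules.

- **Plain.** The subspace $V$ is uniform and independent of $u$, and $v=\mathscr R_{\widetilde g}(u)$.
- **Negated.** The subspace $V$ is uniform and independent of $u$, and $v=\mathscr R_{\widetilde g}(\Pi_Vu)-(u-\Pi_Vu)$.
- **Aligned.** The subspace $V$ is spanned by $u$ and $n-1$ independent standard Gaussian vectors, and $v=\mathscr R_{\widetilde g}(u)$.

The first two are the rules of Sherlock & Thiery (2022). Their two formulae agree when $u\in V$, so the third rule changes only the law of the subspace. For $n=d$ all three give the exact reflection. Let $S(x,u)=(x,-u)$.

**Proposition 1.** *Under each rule the chain leaves $\widetilde\pi$ invariant, and at stationarity $(Z_0,Z_1)$ has the same law as $(SZ_1,SZ_0)$. This remains true if $\widetilde g$ is replaced by*
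$$\sum_{i=1}^n h^{-1}\{U(y+h\zeta_i)-U(y)\}\,\zeta_i,$$
*where $h>0$ and $\zeta_1,\dots,\zeta_n$ is a uniformly random orthonormal basis of $V$.*

All proofs are in the appendices. The remaining results concern exact directional derivatives.

### 2.3 The scattering angle

Suppose that $g\neq0$ is not parallel to $u$, and write
$$\widehat g=g/\|g\|,\qquad a=\langle u,\widehat g\rangle,\qquad u=a\widehat g+(1-a^2)^{1/2}w .$$
An exact reflection changes the sign of $a$ and leaves $w$ alone. The plain rule makes an error in the first of these tasks, which causes reversals. The other two rules perform it exactly, but turn $w$ through a random angle.

**Lemma 1.** *Under the negated and aligned rules, given $(y,u)$, the reflected direction can be represented as*
$$v=-a\widehat g+(1-a^2)^{1/2}(w\cos\omega+\xi\sin\omega),\qquad 
\tan^2\frac\omega2=\begin{cases}\Lambda&\text{(negated)},\\ a^2\Lambda&\text{(aligned)}.\end{cases}\tag{1}$$
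*Here $\sin\omega\ge0$, the vector $\xi$ is uniform on the unit sphere of $\{u,g\}^\perp$, and $\Lambda=\chi^2_{d-n}/\chi^2_{n-1}$ is a ratio of independent chi-squared variables, independent of $\xi$.*

Since $a^2$ is of order $1/d$, alignment reduces $\tan^2(\omega/2)$ by a factor of order $d$ at no extra cost.

## 3 Choosing the number of derivatives through diffusion approximation

### 3.1 Diffusion limit

From now on the chain starts from $\widetilde\pi$, the law $\nu$ does not depend on $d$, and the targets satisfy the following assumptions, in which $(x,u)\sim\widetilde\pi$.

**A1** The function $U$ is $C^3$, its gradient is non-zero almost everywhere, and $\|\nabla^2U\|\le L$ for a constant $L$ independent of $d$.

**A2** Both $\|\nabla U(x)\|^2/d$ and $\operatorname{tr}\nabla^2U(x)/d$ converge in probability to a constant $J>0$.

**A3** We have $\mathrm E\{\nabla^3U(x)[u,u,u]^2\}=o(1/d)$.

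The two quantities in A2 have the same mean, so A2 is a law of large numbers. The expectation in A3 equals
$$\frac{\mathrm E\{6\|\nabla^3U(x)\|_{\mathrm F}^2+9\|\nabla\operatorname{tr}\nabla^2U(x)\|^2\}}{d(d+2)(d+4)},$$
where $\|\cdot\|_{\mathrm F}$ is the Frobenius norm. This is $O(d^{-2})$ when third partial derivatives are bounded and each coordinate interacts with a bounded number of others. Examples include Gaussian targets whose precision matrices are bounded with normalized trace tending to $J$. They also include products of a fixed density, not necessarily log-concave, whose potential satisfies A1 and has a bounded third derivative.

For $\delta\sim\nu$ and $\ell=J^{1/2}\delta$, define
$$r=\mathrm E\{2\Phi(\ell/2)-1\},\qquad s=\mathrm E\{2\delta\,\Phi(\ell/2)\},\qquad m=r+\mathrm E\{\ell\varphi(\ell/2)+\ell^2\Phi(\ell/2)\}.$$
In the limit, $r$ is the fraction of iterations with a reflection and $s$ is the mean path length per iteration. Define the friction $\gamma$ and the time scale $\tau$ by
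$$\gamma=\begin{cases}2r\,(d-n)/n&\text{(negated)},\\ 2m\,(1/n-1/d)&\text{(aligned)},\end{cases}\qquad\qquad\tau=\min(\sqrt d,\,1/\gamma).$$
Thus $\gamma\to0$ means $n/d\to1$ under the negated rule, but only $n\to\infty$ under the aligned rule. Consider the kinetic Langevin diffusion
$$\mathrm dY_t=sW_t\,\mathrm dt,\qquad \mathrm dW_t=-\frac sd\nabla U(Y_t)\,\mathrm dt-\gamma W_t\,\mathrm dt+\Big(\frac{2\gamma}d\Big)^{1/2}\mathrm d\mathcal B_t,\tag{2}$$
where $\mathcal B$ is a standard Brownian motion in $\mathbb R^d$. It is started from its invariant law $\pi\otimes\mathsf N(0,I_d/d)$.

**Theorem 1.** *Let A1–A3 hold, and use the negated or the aligned rule with $\gamma\to0$. The chain and the diffusion (2) can be coupled so that, for every $T>0$,*
$$\max_{k\le T\tau}\Big\{\frac{\|x_k-Y_k\|}{\tau}+\|u_k-W_k\|\Big\}\to0\quad\text{in probability}.$$

The rescaled process $(q_t,p_t)=(Y_{t\sqrt d},\sqrt d\,W_{t\sqrt d})$ satisfies
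$$\mathrm dq=sp\,\mathrm dt,\qquad \mathrm dp=-s\nabla U(q)\,\mathrm dt-\bar\gamma p\,\mathrm dt+(2\bar\gamma)^{1/2}\mathrm d\mathcal B,\qquad\bar\gamma=\gamma\sqrt d .$$
Under the aligned rule with $n\sim c\sqrt d$, the friction $\bar\gamma$ tends to $2m/c$. If $n/\sqrt d\to\infty$ it tends to zero, and the chain follows the same Hamiltonian trajectory as the sampler with exact gradients. With fewer derivatives the friction dominates.

**Corollary 1.** *In the setting of Theorem 1, suppose that $\gamma\sqrt d\to\infty$. Then, for every $t>0$,*
$$\gamma^2\,\mathrm E\|x_{\lfloor t/\gamma\rfloor}-x_0\|^2\to2s^2(t-1+e^{-t}).$$

For large $t$ the squared distance thus grows by about $2s^2/\gamma$ per iteration. Under the aligned rule this is $s^2n/m$, so the gain is linear in $n$ throughout the range $1\ll n\ll\sqrt d$.

### 3.2 Sharp thresholds

When the coordinates of the target have scales of order one, independent draws lie at a distance of order $\sqrt d$. An iteration moves the particle by at most $2\delta_+$, so order $\sqrt d$ iterations are needed to cover that distance. Whether they are enough is measured by
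$$D_d=d^{-1/2}\max_{k\le\sqrt d}\mathrm E\|x_k-x_0\| .$$

**Theorem 2.** *Let A1–A3 hold and $2\le n\le d$. Define*
$$\Gamma_d=\begin{cases}d-n&\text{(plain)},\\ (d-n)/\sqrt d&\text{(negated)},\\ \sqrt d/n&\text{(aligned)}.\end{cases}$$
*If $\Gamma_d$ is bounded, then $\liminf D_d>0$. If $\Gamma_d\to\infty$, then $D_d\to0$.*

The theorem agrees with the empirical preference of Sherlock & Thiery (2022) for the negated rule over the plain one. It also shows that neither rule retains the $\sqrt d$ time scale when a fixed fraction of the gradient is omitted. To cross the target in order $\sqrt d$ iterations they need order $d^{3/2}$ derivatives in total. The aligned rule needs order $d$, the cost of a bounded number of numerical gradients.

Theorem 2 is unchanged if, after each iteration, the direction is redrawn from $\rho$ with probability $O(d^{-1/2})$. Given the refreshment times, each stretch between them starts from $\widetilde\pi$. Over $\sqrt d$ iterations the expected number of stretches is bounded, and the probability that there is only one is bounded away from zero.

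It remains to ask whether some other rule has a lower threshold. Call a *query* the evaluation of either one directional derivative of $U$ or one difference $U(x)-U(x_0)$. For a Gaussian target with unknown mean, a query reveals one linear functional of that mean. This familiar observation gives the following bound.

**Proposition 2.** *A randomized procedure is given $x_0\sim\pi=\mathsf N(\mu,I_d)$, is not told $\mu$, and makes at most $Q$ adaptively chosen queries. If its output $x'$ has law $\pi$ for every $\mu$, then $\inf_\mu\mathrm E\|x'-x_0\|^2\le4Q$.*

For a sampler that commutes with translations, the expectation does not depend on $\mu$. Any such exact sampler making $o(\sqrt d)$ queries per iteration therefore has $D_d\to0$ on the standard Gaussian target.

### 3.3 Tuning of the number of derivatives $n$

For a Gaussian target, the principal component of (2) with standard deviation $\sigma$ is an oscillator of frequency $s/(\sigma\sqrt d)$. It is critically damped when $\gamma=2s/(\sigma\sqrt d)$. Applied to the widest component, this suggests running the aligned rule with
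$$n\approx(m/s)\,\sigma\sqrt d .$$
Additional derivatives would only make that component oscillate.

As an illustration, take a standard Gaussian target with $d=10^4$ and $\nu$ concentrated near $2$. Then $r\approx0.683$, $s\approx3.37$ and $m\approx4.53$. Critical damping requires $n\approx133$ under the aligned rule and $n\approx9530$ under the negated rule. In the regime of Corollary 1, the aligned rule covers a squared distance of $s^2/(rm)\approx3.66$ per derivative. The optimally tuned random walk Metropolis algorithm covers about $1.33$ per density evaluation (Roberts et al., 1997). These figures are evaluations of the limiting formulae, not simulation results.

## 4 Discussion

A bounce must reverse the slope of $U$ along the path, and it should disturb the direction as little as possible. When the direction lies in the probed subspace, that slope is known exactly. The other derivatives serve only to find a steep direction to push against. They find a slope of order $\sqrt n$, so the push has size of order $n^{-1/2}$ and momentum survives for order $n$ bounces.

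The results concern motion at stationarity, and are not bounds on the mixing time in total variation. In particular they do not accelerate the log-density, which is slow even with exact gradients (Bierkens et al., 2022; Sherlock & Thiery, 2022). On a standard Gaussian target the aligned rule, like the exact reflection, conserves $\|x\|^2-\langle x,u\rangle^2$, so occasional refreshment remains necessary.

The $n$ derivatives can be computed in parallel, but orthonormalizing the probing directions costs $O(dn^2)$ operations. The method is therefore intended for targets that are expensive to evaluate. We do not know whether sparse probing directions can achieve the same threshold.

## A Correctness and proofs of propositions

Throughout the appendices, $v_k$ and $z_k$ are generated at every iteration, whether or not they are used.

### A.1 Proof of Proposition 1

Let $Z_0=(x,u)\sim\widetilde\pi$, and condition on $\delta$, on $V$ and on its basis. Under the plain and negated rules, $u$ remains uniform on the unit sphere $\Sigma$ of $\mathbb R^d$. Under the aligned rule, the law of $(u,V)$ is invariant under the orthogonal group, and the basis is independent of $u$ given $V$. Hence $u$ is uniform on the unit sphere of $V$, which in this case we call $\Sigma$.

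In every case $v=O_yu$, where $O_y$ is an orthogonal involution that preserves $\Sigma$ and does not otherwise depend on $u$. We note for later use that, for fixed $y$, the kernel $u\mapsto v$ therefore preserves $\rho$.

The maps $T_1(x,u)=(y,-u)$ and $T_2(x,u)=(z,-v)$ are involutions of $\mathbb R^d\times\Sigma$. They are compositions of shears in the position and orthogonal maps of the direction, so they preserve the product of Lebesgue and uniform measure. The state $SZ_1$ equals $T_1Z_0$ or $T_2Z_0$ with respective probabilities
$$\frac{\min\{\pi(x),\pi(y)\}}{\pi(x)},\qquad\frac{[\min\{\pi(x),\pi(z)\}-\pi(y)]_+}{\pi(x)},$$
and equals $Z_0$ otherwise. The first numerator is invariant under $T_1$. The second is invariant under $T_2$, which exchanges $x$ and $z$ and fixes $y$. Thus $(Z_0,SZ_1)$ is exchangeable. Both claims follow because $S$ preserves $\widetilde\pi$. ∎

### A.2 Proof of Lemma 1

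Since $V\cap\widetilde g^\perp=V\cap g^\perp$, both rules can be written as $v=-u+2\Pi_{V\cap g^\perp}u$. Hence $\|v\|=1$ and $\langle v,\widehat g\rangle=-a$. The law of $V$ is invariant under orthogonal maps that fix $u$ and $g$. This gives the first formula in (1), with $\xi$ uniform and independent of $\omega$.

The squared length $B$ of the projection of a unit vector of $\mathbb R^{d-1}$ onto a uniform $(n-1)$-dimensional subspace is such that $(1-B)/B$ has the law of $\Lambda$.

Under the negated rule, $V\cap g^\perp$ is such a subspace of $g^\perp$. With $B=\|\Pi_{V\cap g^\perp}w\|^2$ we obtain $\cos\omega=2B-1$, that is, $\tan^2(\omega/2)=(1-B)/B$.

Under the aligned rule, $V\cap u^\perp$ is such a subspace of $u^\perp$, so that $b=\|\Pi_V\widehat g\|^2=a^2+(1-a^2)B$. Now $v=u-2a\Pi_V\widehat g/b$, and computing $\langle u,v\rangle$ in two ways gives
$$1-2a^2/b=-a^2+(1-a^2)\cos\omega .$$
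Therefore $\sin^2(\omega/2)=a^2(1-B)/b$ and $\cos^2(\omega/2)=B/b$. ∎

### A.3 Proof of Proposition 2

Give $\mu$ the prior $\mathsf N(0,R^2I_d)$ and put $G=x_0-\mu$. Given $x_0$ and the internal randomness of the procedure, $G$ is Gaussian with mean $x_0/(1+R^2)$ and covariance at most $I_d$. Each query reveals $\langle c,G\rangle$ for a vector $c$ determined by the past. The conditional law of $G$ thus remains Gaussian, with some covariance $C\preceq I_d$. A query changes the conditional mean by a martingale increment of second moment $c^\top C^2c/c^\top Cc\le1$, or not at all if $Cc=0$. The final conditional mean $\widehat G$ therefore satisfies
$$\mathrm E\|\widehat G\|^2\le Q+d/(1+R^2).$$

Let $\Delta=x'-x_0$. Invariance gives $\mathrm E\|G+\Delta\|^2=\mathrm E\|G\|^2$. Since $\Delta$ is a function of the information collected,
$$\|\Delta\|_2^2=-2\mathrm E\langle\Delta,\widehat G\rangle\le2\|\Delta\|_2\|\widehat G\|_2 .$$
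The infimum over $\mu$ is at most the prior average, and we let $R\to\infty$. ∎

## B The diffusion limit

We say that a quantity has *bounded moments* if, for every $p$, its $L^p$ norm is $O(1)$. Such a quantity tends to zero in every $L^p$ as soon as it is $o_{\mathrm P}(1)$. Write
$$g_k=\nabla U(y_k),\qquad\theta_k=\langle u_k,\nabla U(x_k)\rangle,\qquad\eta_k=\langle u_k,g_k\rangle,$$
and let $I_k$ be the indicator that Step 2 is reached. Under the negated and aligned rules we generate $v_k$ through (1), and put
$$\alpha_k=I_k(1-\cos\omega_k),\qquad\sigma_k=I_k\sin\omega_k .$$

### B.1 Estimates for one iteration

**Lemma 2.** *Under each rule, given $\delta_k$, the pairs $(x_k+tu_k,u_k)$ and $(y_k+tv_k,v_k)$ have densities with respect to $\widetilde\pi$ that are bounded in every $L^p(\widetilde\pi)$, uniformly in $d$, $\delta_k$ and $0\le t\le\delta_+$. The variables $\theta_k$, $\eta_k$, $\sqrt d\,a_k$ and $\|\nabla U(x_k)\|/\sqrt d$ have bounded moments.*

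*Proof.* By A1, $U(x)-U(x-c)\ge\langle c,\nabla U(x)\rangle-L\|c\|^2/2$ for every vector $c$. The exponential of the left side has mean one under $\pi$, so
$$\mathrm E\exp\langle c,\nabla U(x)\rangle\le\exp(L\|c\|^2/2).\tag{3}$$
Consequently $\langle u,\nabla U(x)\rangle$ and $\|\nabla U(x)\|/\sqrt d$ have bounded moments under $\widetilde\pi$. So does $\sqrt d\,\langle u,\nabla U(x)\rangle/\|\nabla U(x)\|$, because $u$ is uniform and independent of $x$.

If $(x,u)$ has density $f$ with respect to $\widetilde\pi$, then $(x+tu,u)$ has a density $f_t$ with
$$\int f_t^p\,\mathrm d\widetilde\pi=\int f^p\,e^{(p-1)\{U(x+tu)-U(x)\}}\,\mathrm d\widetilde\pi .$$
The exponent is at most $(p-1)\{t\langle u,\nabla U(x)\rangle+Lt^2/2\}$. By (3) and the Cauchy–Schwarz inequality, $f_t$ has bounded moments whenever $f$ does. Passing from $(y,u)$ to $(y,v)$ preserves $\widetilde\pi$, and so cannot increase the $L^p$ norm of a density. This proves the first statement. The second follows from it by Hölder's inequality. ∎

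We call *reference law* the law of one reflection when $(y,u)\sim\widetilde\pi$. By Lemma 2, an $L^2$ bound under the reference law gives an $L^1$ bound of the same order for the chain.

**Lemma 3.** *Under each rule,*
$$\begin{gathered}\eta_k=\theta_k+J\delta_k+o_{\mathrm P}(1),\qquad U(y_k)-U(x_k)=\delta_k\theta_k+J\delta_k^2/2+o_{\mathrm P}(1),\\ \langle v_k,\nabla U(z_k)\rangle=\langle v_k,g_k\rangle+J\delta_k+o_{\mathrm P}(1),\end{gathered}\tag{4}$$
*and*
$$U(z_k)-U(x_k)=\delta_k\langle u_k+v_k,g_k\rangle+R_k,\qquad\mathrm E|R_k|=O(d^{-1/2}).\tag{5}$$
*Under the negated and aligned rules the probability of a reversal is $O(d^{-1/2})$, and it is $o(d^{-1/2})$ if $\gamma\to0$.*

*Proof.* For a uniform unit vector $e$ of $\mathbb R^j$, a symmetric matrix $M$ and a vector $c$,
$$\mathrm E(e^\top Me)^2\le(\operatorname{tr}M/j)^2+2\|M\|^2/j,\qquad\mathrm E\langle e,c\rangle^2=\|c\|^2/j .\tag{6}$$
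Apply this to the traceless part of the Hessian. With A1 and A2, it shows that $u^\top\nabla^2U(x)u\to J$ in $L^2(\widetilde\pi)$. By Lemma 2, the second derivative of $U$ along the segments from $x_k$ to $y_k$ and from $y_k$ to $z_k$ converges to $J$ in $L^1$, uniformly along the segments. Integration gives (4).

Let $H$ be the traceless part of $\nabla^2U(y)$, so that $\|H\|\le2L$. Taylor expansion about $y$ shows that $R_k$ equals $\delta^2(v^\top Hv-u^\top Hu)/2$ plus integrals of the third derivative along the two segments. By A3 and Lemma 2, these integrals are $o(d^{-1/2})$ in $L^1$. Under the reference law, $u$ and $v$ are each uniform given $y$. By (6), both quadratic forms are then $O(d^{-1/2})$ in $L^2$, which proves (5).

Under the negated and aligned rules, (1) gives
$$|v^\top Hv-u^\top Hu|\le4(|a|+\sin\omega)\big(|\widehat g^\top Hw|+|\widehat g^\top H\xi|+|w^\top Hw|+|\xi^\top H\xi|+|w^\top H\xi|\big).$$
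Under the reference law and given $(y,a,\omega)$, the pair $(w,\xi)$ is a uniform orthonormal pair in $g^\perp$. The trace of $H$ on $g^\perp$ is at most $2L$ in absolute value. By (6), each of the five terms has conditional second moment $O(1/d)$. Moreover $\mathrm Ea^2=1/d$ and, if $\gamma\to0$, then $\mathrm E\sin^2\omega\le4\mathrm E\tan^2(\omega/2)=O(\gamma)$. In that case $\mathrm E|R_k|=o(d^{-1/2})$.

A reversal requires $\varepsilon_k<U(z_k)-U(x_k)$, so under every rule
$$\mathrm P(\text{reversal})\le\mathrm E|U(z_k)-U(x_k)| .\tag{7}$$
Under the negated and aligned rules $\langle u_k+v_k,g_k\rangle=0$, and the right side is $\mathrm E|R_k|$. ∎

### B.2 The fast chain

Let $\theta_0^*=J^{1/2}\chi_d\,\theta_0/\|\nabla U(x_0)\|$, where $\chi_d$ is an independent chi variable. Then $\theta^*_0\sim\mathsf N(0,J)$, and $\theta_0^*-\theta_0=o_{\mathrm P}(1)$ by A2. Using the same $(\delta_k,\varepsilon_k)$ as the sampler, define
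$$\eta_k^*=\theta_k^*+J\delta_k,\qquad I_k^*=1\{\varepsilon_k<\delta_k\theta_k^*+J\delta_k^2/2\},\qquad\theta_{k+1}^*=(1-I_k^*)\eta_k^*-I_k^*\theta_k^* .$$
This is the guided walk of Gustafson (1998) on a Gaussian target, with position measured along the direction of travel.

**Lemma 4.** *Under the negated and aligned rules, for each fixed $k$,*
$$(\theta_k,\eta_k,I_k)-(\theta_k^*,\eta_k^*,I_k^*)=o_{\mathrm P}(1).$$
*The sequence $(\delta_k,\eta_k^*,I_k^*)$ is stationary and ergodic, and*
$$\mathrm EI_k^*=r,\qquad\mathrm E\{\delta_k(1+I_k^*)\}=s,\qquad2\mathrm E(I_k^*\eta_k^*)=Js,\qquad\mathrm E(I_k^*\eta_k^{*2})=Jm .$$

*Proof.* Suppose that $\theta_k-\theta_k^*=o_{\mathrm P}(1)$. By (4) we have $\eta_k-\eta_k^*=o_{\mathrm P}(1)$. Also $\mathrm P(I_k\ne I_k^*)\to0$, since $\varepsilon_k$ has a bounded density and is independent of the two thresholds. If $I_k=0$, then $\theta_{k+1}=\eta_k$. If a reflection is accepted, then $\langle v_k,g_k\rangle=-\eta_k$, and (4) gives $\theta_{k+1}=-\theta_k+o_{\mathrm P}(1)$. Reversals have vanishing probability, so the first claim follows by induction. The law of the starred chain does not depend on $d$, and it inherits stationarity from the sampler.

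For ergodicity it suffices to show that a bounded harmonic function $h$ of the chain $\theta^*$ is almost everywhere constant. By stationarity $h(\theta^*_1)=h(\theta^*_0)$ almost surely. The move $\theta\mapsto\theta+J\delta$ always has positive probability, so $h(\cdot+J\delta)=h$ almost everywhere, for $\nu$-almost every $\delta$. The periods of $h$ thus form a subgroup of $\mathbb R$ of positive Lebesgue measure, which must be $\mathbb R$.

Given $\delta_k$, the variable $t=\eta_k^*/J^{1/2}$ restricted to $\{I_k^*=1\}$ has sub-probability density $\varphi(t-\ell)-\varphi(t)$ on $t>\ell/2$. Its moments of orders zero, one and two are
$$2\Phi(\ell/2)-1,\qquad\ell\Phi(\ell/2),\qquad2\Phi(\ell/2)-1+\ell\varphi(\ell/2)+\ell^2\Phi(\ell/2).$$
Averaging over $\delta_k$ gives the four identities. ∎

### B.3 Proof of Theorem 1

Let $N=\lfloor T\tau\rfloor$. Then $N\to\infty$, $N\le T\sqrt d$ and $N\gamma\le T$.

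*Step 1: the coupling.* Take $(Y_0,W_0)$, a standard Brownian motion $\beta$ in $\mathbb R^d$, and the variables $(\delta_k,\varepsilon_k,\Lambda_k)$, all independent. Drive the second equation of (2) by $d^{-1/2}\beta(2\gamma t)$. Set $x_0=Y_0$, $u_0=W_0/\|W_0\|$ and $A_0=0$.

The state $Z_k$ and the triple $(\delta_k,\varepsilon_k,\Lambda_k)$ determine $\sigma_k$. Put $A_{k+1}=A_k+\sigma_k^2$ and define $G_k$ by
$$\sigma_kG_k=d^{-1/2}\{\beta(A_{k+1})-\beta(A_k)\}.$$
When $\sigma_k=0$, let $G_k$ be an independent $\mathsf N(0,I_d/d)$ vector, which does not affect the chain. By the strong Markov property, $G_k$ is $\mathsf N(0,I_d/d)$, independently of the earlier iterations and of all the triples. Let $\xi_k$ be the normalized projection of $G_k$ onto $\{u_k,g_k\}^\perp$. By Lemma 1, the resulting chain has the required law.

*Step 2: the recursion.* By Lemma 3, with probability tending to one there is no reversal in the first $N$ iterations. On that event,
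$$\begin{aligned}x_{k+1}-x_k&=\delta_k(1+I_k)u_k+\delta_kI_k(v_k-u_k),\\ u_{k+1}-u_k&=-I_k(1+\cos\omega_k)a_k\widehat g_k-\alpha_ku_k+\sigma_k(1-a_k^2)^{1/2}\xi_k .\end{aligned}\tag{8}$$
We simplify three terms. First, $a_k$ and $\omega_k$ are $o_{\mathrm P}(1)$, so $\mathrm E\|v_k-u_k\|\to0$.

Second, put $b_k=2I_k\eta_k/J$. We have $a_k\widehat g_k=\eta_kg_k/\|g_k\|^2$ and $\|g_k-\nabla U(x_k)\|\le L\delta_+$. By A2, the vector
$$\sqrt d\,\{I_k(1+\cos\omega_k)a_k\widehat g_k-b_k\nabla U(x_k)/d\}$$
is therefore $o_{\mathrm P}(1)$. It has bounded moments by Lemma 2, so it tends to zero in $L^1$.

Third, the vectors $\sigma_k\{(1-a_k^2)^{1/2}\xi_k-G_k\}$ are odd in $G_k$, and hence are martingale differences. Their second moments are $O(1/d)$, because $\mathrm E\|\xi_k-G_k\|^2$ and $\mathrm Ea_k^2$ are. By Doob's inequality their partial sums up to $N$ are uniformly $o_{\mathrm P}(1)$.

Summing (8), we obtain, uniformly in $k\le N$,
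$$\begin{aligned}x_k&=x_0+\sum_{j<k}\delta_j(1+I_j)u_j+o_{\mathrm P}(\tau),\\ u_k&=u_0-\sum_{j<k}\{b_j\nabla U(x_j)/d+\alpha_ju_j\}+d^{-1/2}\beta(A_k)+o_{\mathrm P}(1).\end{aligned}\tag{9}$$

*Step 3: averaging.* Let $f_k$ be one of the stationary sequences
$$\delta_k(1+I_k)-s,\qquad b_k-s,\qquad\alpha_k/\gamma-1,\qquad\sigma_k^2/\gamma-2 .$$
The last two are not needed when $n=d$, since then $\alpha_k=\sigma_k=\gamma=0$. We claim that $f_k$ has bounded moments and that
$$\lim_{K\to\infty}\limsup_{d\to\infty}\Big\|\frac1K\sum_{k<K}f_k\Big\|_2=0 .\tag{10}$$
For the first two sequences this follows from Lemmas 2 and 4 and the mean ergodic theorem.

For the other two, write $t_k=\tan^2(\omega_k/2)$ and $\bar\Lambda_k=n\Lambda_k/(d-n)$. Then
$$\alpha_k=\frac{2I_kt_k}{1+t_k},\qquad\sigma_k^2=\frac{4I_kt_k}{(1+t_k)^2},\qquad\frac{2I_kt_k}\gamma=c_k\bar\Lambda_k .$$
Here $c_k=I_k/r$ under the negated rule, and $c_k=I_k\,d\,a_k^2/m=I_k\eta_k^2/(Jm)+o_{\mathrm P}(1)$ under the aligned rule. In both cases $c_k-1$ has bounded moments and satisfies (10), by Lemmas 2 and 4. Since $n\to\infty$, the variable $\bar\Lambda_k$ has bounded moments and mean $n/(n-3)\to1$. It is independent of $c_k$ and of the earlier iterations, so the $c_k(\bar\Lambda_k-\mathrm E\bar\Lambda_k)$ are martingale differences. As $t_k=o_{\mathrm P}(1)$, the claim follows.

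Now let $h_k$ be $1$, $u_k$ or $\nabla U(x_k)/\sqrt d$. Each has bounded moments and satisfies $\|h_{k+1}-h_k\|_2\to0$. For fixed $K$, therefore,
$$\mathrm E\Big\|\sum_{j<K}f_jh_j\Big\|\le\|h_0\|_2\Big\|\sum_{j<K}f_j\Big\|_2+o(1).$$
Cut the time axis into blocks of length $K$ and use stationarity. An incomplete block contributes at most $K\max_{j<N}\|f_jh_j\|$, whose mean is $O(K\sqrt N)$. Letting $d\to\infty$ and then $K\to\infty$, we deduce from (10) that
$$\max_{k\le N}\Big\|\sum_{j<k}f_jh_j\Big\|=o_{\mathrm P}(N).$$
In (9) we may thus replace $\delta_j(1+I_j)$ and $b_j$ by $s$, and $\alpha_j$ by $\gamma$. We also obtain $\max_{k\le N}|A_k-2\gamma k|=o_{\mathrm P}(1)$.

An increment of $d^{-1/2}\beta$ over an interval of length $h$ has fourth moment at most $3h^2$, whatever $d$. Doob's inequality and a union bound over such intervals give a modulus of continuity in probability on $[0,2T+1]$ that is uniform in $d$. Hence we may also replace $\beta(A_k)$ by $\beta(2\gamma k)$.

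*Step 4: comparison.* Write the sums in (9) as integrals of $(x_{\lfloor t\rfloor},u_{\lfloor t\rfloor})$. Passing to non-integer times changes only the error terms, since $\tau\to\infty$, $\gamma\to0$ and $\max_{j\le N}\|\nabla U(x_j)\|=O_{\mathrm P}(\sqrt d)$. Let
$$e(t)=\|x_{\lfloor t\rfloor}-Y_t\|/\tau+\|u_{\lfloor t\rfloor}-W_t\|,$$
so that $e(0)=o_{\mathrm P}(1)$. Subtracting (2) gives, uniformly in $t\le T\tau$,
$$e(t)\le o_{\mathrm P}(1)+\Big(\frac s\tau+\frac{sL\tau}d+\gamma\Big)\int_0^te(t')\,\mathrm dt' .$$
The coefficient is at most $(s+sL+1)/\tau$, and Gronwall's inequality completes the proof. ∎

### B.4 Proof of Corollary 1

Here $\tau=1/\gamma$. Let $W'$ solve the second equation of (2) without the gradient term, with the same noise and initial value. By Lemma 2, $\|W_t-W'_t\|_2=O\{1/(\gamma\sqrt d)\}\to0$ uniformly in $t$. The process $W'$ is stationary, with $\mathrm E\langle W'_0,W'_t\rangle=e^{-\gamma t}$. Integrating twice gives the stated limit with $Y$ in place of $x$. For $k\le T\tau$, both $\|x_k-x_0\|/\tau$ and $\|Y_k-Y_0\|/\tau$ have bounded moments, so Theorem 1 transfers the limit to the chain. ∎

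## C Proof of Theorem 2

It is enough to show that every subsequence of dimensions has a further subsequence along which the conclusion holds.

### C.1 The negated and aligned rules

Suppose first that $\Gamma_d$ is bounded. Then $\gamma=O(d^{-1/2})$ and $\tau$ is of order $\sqrt d$. By (2), $\mathrm E\|W_t-W_0\|\le C(t/\sqrt d)^{1/2}$ for $t\le\sqrt d$. For a small fixed $\epsilon>0$, with $k=\lfloor\epsilon\sqrt d\rfloor$ and $d$ large, it follows that $\mathrm E\|Y_k-Y_0\|\ge sk/2$. Theorem 1 and uniform integrability give $\liminf D_d\ge s\epsilon/2$.

Suppose now that $\Gamma_d\to\infty$. Stationarity and the triangle inequality give, for any integer $K\ge1$,
$$D_d\le K^{-1}\mathrm E\|x_K-x_0\|+2\delta_+K/\sqrt d .\tag{11}$$
Along a subsequence, one of three cases holds.

*Case 1: $\gamma\to0$.* Since $\Gamma_d\to\infty$, we have $\gamma\sqrt d\to\infty$. Take $K=\lfloor t/\gamma\rfloor$ in (11). Corollary 1 gives $\limsup D_d\le s(2/t)^{1/2}$, and $t$ is arbitrary.

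*Case 2: the aligned rule with $n$ constant, or the negated rule with $n/d\to p\in(0,1)$.* Reversals have vanishing probability by Lemma 3, so (1) gives
$$u_{k+1}=(1-\alpha_k)u_k+\sigma_k\xi_k+o_{\mathrm P}(1).$$
By (6), $\langle u_0,\xi_k\rangle=o_{\mathrm P}(1)$. Hence, for fixed $k$,
$$\langle u_0,u_k\rangle=\prod_{j<k}(1-\alpha_j)+o_{\mathrm P}(1).$$
By Lemmas 1 and 4, the pairs $(I_j,\tan^2(\omega_j/2))$ converge in finite-dimensional distribution to a stationary ergodic sequence $(I_j^*,t_j^*)$. Under the negated rule $t_j^*=(1-p)/p$. Under the aligned rule $t_j^*=\eta_j^{*2}/(J\chi^2_{n-1})$, with an independent chi-squared variable for each $j$.

In both cases $0<t_j^*<\infty$ almost surely. The limiting factors therefore lie in $[-1,1]$, and lie in $(-1,1)$ with probability $r>0$. By the ergodic theorem their product tends to zero, so
$$\lim_{k\to\infty}\limsup_{d\to\infty}\mathrm E|\langle u_0,u_k\rangle|=0 .$$
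The vector $x_K-x_0$ is a combination of $u_0,\dots,u_K$ with coefficients in $[0,2\delta_+]$. It follows that $\limsup_d\mathrm E\|x_K-x_0\|^2=o(K^2)$ as $K\to\infty$, and (11) gives $D_d\to0$.

*Case 3: the negated rule with $n/d\to0$.* Now $\cos\omega_k\to-1$ in probability, so $u_k+v_k=o_{\mathrm P}(1)$. By (4),
$$\theta_{k+1}u_{k+1}-\theta_ku_k=J(x_{k+1}-x_k)+o_{\mathrm P}(1).$$
Indeed, both sides are $J\delta_ku_k+o_{\mathrm P}(1)$ after an accepted position update, and both are $o_{\mathrm P}(1)$ after an accepted reflection. For fixed $K$ we obtain $J\|x_K-x_0\|\le|\theta_0|+|\theta_K|+o_{\mathrm P}(1)$. Thus $\limsup_d\mathrm E\|x_K-x_0\|$ is bounded in $K$, and (11) again gives $D_d\to0$.

### C.2 The plain rule

Under this rule,
$$\langle u+v,g\rangle=2\langle u,g-\widetilde g\rangle .\tag{12}$$

Suppose that $d-n$ is bounded. Under the reference law $u$ is independent of $(g,\widetilde g)$, so
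$$\mathrm E\langle u,g-\widetilde g\rangle^2=(d-n)\,\mathrm E\|g\|^2/d^2=O(1/d),\qquad\mathrm E\|v-u\|^2=4/d .$$
By (5), (7) and Lemma 2, $\mathrm E\|u_{k+1}-u_k\|\le C/\sqrt d$. For each of the three outcomes of an iteration,
$$\langle x_{k+1}-x_k,u_0\rangle\ge\delta_--\delta_+(\|u_k-u_0\|+\|u_{k+1}-u_0\|).$$
Hence $\mathrm E\|x_k-x_0\|\ge k(\delta_--2C\delta_+k/\sqrt d)$. Taking $k$ to be a small multiple of $\sqrt d$ gives $\liminf D_d>0$.

For the converse we show that reversals limit the displacement. The proof uses the resolvent decomposition of Kipnis & Varadhan (1986). Let $q(Z)$ be the probability of a reversal from the state $Z$.

**Lemma 5.** *Let $0<q_0\le1$ and $p_0=\mathrm P\{q(Z_0)+q(SZ_0)<q_0\}$. Then*
$$\|x_k-x_0\|_2\le22\,\delta_+\{(k/q_0)^{1/2}+k\,p_0^{1/2}\}.$$

*Proof.* Let $\mathcal P$ be the transition operator, $\Delta=x_1-x_0$ and $h(Z_0)=\mathrm E(\Delta\mid Z_0)$. For $F\in L^2(\widetilde\pi;\mathbb R^d)$ put $F^{\mathrm o}=(F-F\circ S)/2$ and
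$$\mathcal E(F)=\langle F,(I-\mathcal P)F\rangle_{\widetilde\pi}=\tfrac12\mathrm E\|F(Z_1)-F(Z_0)\|^2 .$$
Keeping only the reversals gives $\mathcal E(F)\ge\int(q+q\circ S)\|F^{\mathrm o}\|^2\,\mathrm d\widetilde\pi$. Hence
$$\mathrm E\|F^{\mathrm o}(Z_1)\|\le\{\mathcal E(F)/q_0\}^{1/2}+p_0^{1/2}\|F\|_2 .$$
By Proposition 1, $\mathrm E\langle\Delta,F(Z_0)\rangle=-\mathrm E\langle\Delta,F(SZ_1)\rangle$. Averaging these two expressions and using $\|\Delta\|\le2\delta_+$, we find
$$\begin{aligned}\langle h,F\rangle_{\widetilde\pi}&=\tfrac12\mathrm E\langle\Delta,F(Z_0)-F(Z_1)\rangle+\mathrm E\langle\Delta,F^{\mathrm o}(Z_1)\rangle\\ &\le2\delta_+\big[2\{\mathcal E(F)/q_0\}^{1/2}+p_0^{1/2}\|F\|_2\big].\end{aligned}$$

Choose $F=(k^{-1}I+I-\mathcal P)^{-1}h$, and put $M^2=k^{-1}\|F\|_2^2+\mathcal E(F)=\langle h,F\rangle_{\widetilde\pi}$. The last display gives $M\le2\delta_+\{2q_0^{-1/2}+(kp_0)^{1/2}\}$. Moreover,
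$$\sum_{j<k}h(Z_j)=\frac1k\sum_{j<k}F(Z_j)+F(Z_0)-F(Z_k)+\sum_{j<k}\{F(Z_{j+1})-\mathcal PF(Z_j)\}.$$
The last sum is a martingale whose increments have second moment at most $2\mathcal E(F)$. The $L^2$ norm of the left side is therefore at most $3\|F\|_2+\{2k\mathcal E(F)\}^{1/2}\le5k^{1/2}M$. Finally, $x_k-x_0-\sum_{j<k}h(Z_j)$ is a martingale with $L^2$ norm at most $2\delta_+k^{1/2}$. ∎

Suppose that $d-n\to\infty$, and put $\varrho=\{(d-n)/d\}^{1/2}$, so that $d^{-1/2}=o(\varrho)$. Consider iteration zero. By rotational invariance,
$$g-\widetilde g=Bg+\{B(1-B)\}^{1/2}\|g\|\,\xi',$$
where $B\sim\mathrm{Beta}\{(d-n)/2,n/2\}$ and $\xi'$ is uniform on the unit sphere of $g^\perp$, independently of $B$. The ratio $B/\varrho^2$ has mean one and variance at most $2/(d-n)$. The variable $\psi=\sqrt d\,\langle w,\xi'\rangle$ is independent of $(Z_0,\delta_0)$ and is asymptotically standard Gaussian. We have
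$$\langle u,g-\widetilde g\rangle=B\eta_0+\{B(1-B)\}^{1/2}\,\frac{\|g\|(1-a^2)^{1/2}}{\sqrt d}\,\psi,\qquad B+\{B(1-B)\}^{1/2}\ge B^{1/2}.$$

By A2, (4) and (5), there is an exceptional event of vanishing probability, not involving $\varepsilon_0$, outside which $\theta_0\ge0$ implies
$$\eta_0\ge\frac{J\delta_-}2,\qquad U(y_0)-U(x_0)\ge\frac{J\delta_-^2}4,\qquad\frac{\|g\|(1-a^2)^{1/2}}{\sqrt d}\ge\frac{J^{1/2}}2,\qquad B\ge\frac{\varrho^2}4,\qquad|R_0|=o(\varrho).$$
If also $\psi\ge1$, then (5) and (12) show that both $U(y_0)-U(x_0)$ and $U(z_0)-U(x_0)$ exceed $c\varrho$, for a constant $c>0$. A reversal then occurs whenever $\varepsilon_0<c\varrho$.

For large $d$ we have $\mathrm P(\psi\ge1)\ge1/7$. By Markov's inequality, the conditional probability of the exceptional event given $Z_0$ is at most $1/14$, except on a set of states of vanishing probability. Outside that set, $\theta_0\ge0$ implies
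$$q(Z_0)\ge q_0:=(1-e^{-c\varrho})/14 .$$
At least one of the states $Z_0$ and $SZ_0$ has non-negative slope $\theta$, and $S$ preserves $\widetilde\pi$. Hence $p_0\to0$ in Lemma 5. Since $q_0\sqrt d$ is of order $(d-n)^{1/2}$, that lemma gives
$$D_d\le C\{(d-n)^{-1/4}+p_0^{1/2}\}\to0 .$$
This completes the proof of Theorem 2. ∎
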